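\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\F}{\mathcal{F}_X}
\newcommand{\Rn}{\mathcal{R}_n}

\begin{document}

\title{Pointwise minimax rates for the Wiener density of privatised functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Functional data that are privatised by adding Wiener noise have a density with respect to the Wiener measure. Delaigle and Meister estimated this density with mean integrated squared error at most $n^{-\gamma+o(1)}$. They assumed that the derivatives of the raw curves are bounded in $L_2$ and that their second moments have tails of order $\exp(-Cm^\gamma)$ in a given basis, where $0<\gamma<1$. For the same class, and bases with polynomially growing $C^1$ norms, we determine how well the density can be estimated at a given curve. At almost every privatised curve, no estimator attains the integrated rate uniformly over the class. The minimax squared risk is infinite if $\gamma<1/2$, and it is $n^{-(2-1/\gamma)+o(1)}$ if $\gamma>1/2$, where we also find the second order term of its logarithm. If $\gamma=1/2$, uniformly consistent estimation is possible exactly when the noise level exceeds an explicit threshold, and we find the sharp constant in the logarithm of the subpolynomial rate. We also treat smoother and rougher curves, compute the pointwise exponent of Delaigle and Meister's estimator, and deduce limits for confidence intervals and classification.
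\end{abstract}

\noindent{\small\textit{Keywords:} classification, differential privacy, infinite-dimensional Gaussian mixtures, minimax lower bounds, moment matching, pointwise risk.}

\section{Introduction}\label{sec:intro}

Before curves recorded on individuals are released, they can be protected by adding an independent Gaussian process to each of them (Hall et al.,~2013). Delaigle and Meister~(2021) showed that, when this process is a scaled Wiener process, the released curves have a density $f_Y$ which can be estimated at a polynomial rate. Their class of distributions is indexed by a parameter $\gamma\in(0,1)$, which describes how fast the second moments of the raw curves decay in a basis. Uniformly over that class, their Hermite series estimator has mean integrated squared error at most $n^{-\gamma+o(1)}$. They also proved a lower bound $n^{-1/(2-\gamma)-o(1)}$ for this error.

One of the uses they propose for $f_Y$ is classification. To classify an individual, or to say how reliable the decision is, one needs the value of the density at that individual's released curve $y$. An integrated bound controls the error on average over $y$. In this paper we ask how much of the polynomial rate remains when the guarantee must hold at the curve that was observed.

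We show that a polynomial factor is always lost, and that for small $\gamma$ nothing remains. For almost every $y$, the minimax squared risk for estimating $f_Y(y)$ is infinite if $\gamma<1/2$, whatever the sample size. If $\gamma>1/2$ it equals
$$ n^{-(2-1/\gamma)}\exp\Big[\{c^*+o(1)\}\frac{\log n}{\log\log n}\Big] $$
for an explicit constant $c^*$. Note that $2-1/\gamma=\gamma-(1-\gamma)^2/\gamma<\gamma$. If $\gamma=1/2$ the outcome depends on the amount of privacy: the risk is infinite up to a critical noise level, and above that level it is $\exp[-\{c+o(1)\}\log n/\log\log n]$ for an explicit $c>0$. Where the risk is infinite, tossing a coin is a minimax way of classifying $y$, although the average excess risk of the plug-in classifier tends to zero polynomially fast. We also find the minimax exponent at non-typical curves as a function of their roughness. All results are for a known basis whose $C^1$ norms grow at most polynomially, such as a trigonometric basis.

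Pointwise theory for functional data has mostly been developed through small ball probabilities, which for Wiener-type curves lead to logarithmic rates. See Dabo-Niang~(2004) for densities, and Mas~(2012) and Chagny and Roche~(2016) for regression. Faster rates based on Wiener chaos, such as those of Delaigle and Meister~(2021) and Bertin and Klutchnikoff~(2021), concern integrated losses. Sharp global rates for Gaussian mixtures are known in fixed dimension (Kim and Guntuboyina,~2022; Chen and Wu,~2026), and in high dimension for a bounded number of components (Doss et al.,~2023). We are not aware of earlier pointwise minimax results for the present model. A familiar analogue is the Sobolev class on the line, where pointwise rates are slower than integrated ones and require smoothness above $1/2$ (see e.g.~Butucea,~2001).

Several of our tools are classical. For linear functionals on convex classes, Donoho and Liu~(1991) relate the minimax risk to a modulus of continuity; see also Polyanskiy and Wu~(2019). Those results leave the modulus to be evaluated, which is the problem we solve. We pair moment matching with unbiased estimation of approximating polynomials, an idea of Lepski et al.~(1999) and Cai and Low~(2011), and we bound $\chi^2$-divergences by moments as in Wu and Yang~(2020). What is specific to our problem is that the dimension and the degree must be balanced at every scale. We do this with an expansion in which each dimension has its own Chebyshev series.

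Section~\ref{sec:model} contains the model and the applications. The estimators are described in Section~\ref{sec:method}, the results are stated in Section~\ref{sec:theory}, and the proofs are in Section~\ref{sec:proofs}.

\section{Model, data and applications}\label{sec:model}

\subsection{Model and data}

We use the model of Delaigle and Meister~(2021). The observations are
$$ Y_i=X_i+\sigma W_i\,,\qquad i=1,\ldots,n\,, $$
where $\sigma>0$ is known, the $W_i$'s are standard Wiener processes on $[0,1]$, the $X_i$'s have an unknown law $P_X$, and all these functions are independent. All curves belong to the space $C_{0,0}([0,1])$ of continuous functions that vanish at zero. We write $P_V$ for the law of $\sigma W_1$, and $X$ for a generic curve with law $P_X$.

Fix an orthonormal basis $\{\varphi_j\}_{j\ge1}$ of $L_2([0,1])$, positive constants $C_{X,1}$, $C_{X,2}$, $C_{X,3}$, and $\gamma\in(0,1)$. Their class $\F$ consists of the laws $P_X$ that satisfy the following three assumptions.

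\medskip
\noindent{\bf Assumption 1.} $X$ is twice continuously differentiable and $X(0)=0$, a.s.

\smallskip
\noindent{\bf Assumption 2.} $\|X'\|_2\le C_{X,1}$ a.s.

\smallskip
\noindent{\bf Assumption 3.} For all $m\ge1$,
$$\sum_{j,j'>m}\big|E\{\langle X',\varphi_j\rangle\langle X',\varphi_{j'}\rangle\}\big|^2\le C_{X,2}\exp(-C_{X,3}m^\gamma)\,.$$

\noindent The class $\F$ is convex. Throughout we also impose a condition on the basis, which holds for the trigonometric and Legendre bases.

\medskip
\noindent{\bf Assumption 4.} Each $\varphi_j$ is continuously differentiable, and $\|\varphi_j\|_\infty+\|\varphi_j'\|_\infty$ is bounded by a polynomial in $j$.
\medskip

We use the notation
$$ R=C_{X,1}/\sigma\,,\qquad b=C_{X,3}/2\,,\qquad \eta_m=\exp(-bm^\gamma)\,,\qquad v_k=(2/R)^k\sqrt{k!}\,, $$
and, for $n\ge16$, $L=\log n$ and $\ell=L/\log L$. The privacy guarantee in Proposition~2.1 of Delaigle and Meister~(2021) depends on $C_{X,1}$ and $\sigma$ only through $R$, and it becomes stronger as $R$ decreases.

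\subsection{The density at a given curve}

Equation (2.2) of Delaigle and Meister~(2021) gives the density of $Y_1$ with respect to $P_V$ as
\begin{equation}\label{eq:density}
f_Y(y)=E\exp\Big[\frac1{\sigma^2}\Big\{X'(1)y(1)-\int_0^1X''(t)y(t)\,dt-\frac12\|X'\|_2^2\Big\}\Big]\,.
\end{equation}
This formula defines a value in $(0,\infty]$ at every $y\in C_{0,0}([0,1])$, and we work with this version. We study the minimax risk
$$ \Rn(y)=\inf_{\hat f}\sup_{P_X\in\F}E|\hat f-f_Y(y)|^2\,. $$
Here $\hat f$ ranges over all real-valued functions of $Y_1,\ldots,Y_n$, which may depend on $y$ and on the class.

For $l\ge1$ let
$$ \xi_l=\frac1\sigma\langle X',\varphi_l\rangle\,,\qquad z_l=z_l(y)=\frac1\sigma\Big\{\varphi_l(1)y(1)-\int_0^1\varphi_l'(t)y(t)\,dt\Big\}\,. $$
Then $|\xi|\le R$, where $|\cdot|$ is the Euclidean norm. The observed sequence $Z_i=\{z_l(Y_i)\}_{l}$ is distributed as $\xi+N$, where $N$ has i.i.d.~$N(0,1)$ coordinates and is independent of $\xi$. We check in Section~\ref{sec:side} that, for every $y$ and every $P_X\in\F$,
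\begin{equation}\label{eq:series}
f_Y(y)=E\exp\Big(\sum_{l\ge1}\xi_lz_l-|\xi|^2/2\Big)\,.
\end{equation}

The difficulty of the problem at $y$ is governed by
$$ \rho_m=\max\big\{1,(z_1^2+\cdots+z_m^2)^{1/2}\big\}\,,\qquad m\ge1\,, $$
and we put $\rho_0=0$. We say that $y$ has \emph{roughness} $\theta$ if $\log\rho_m/\log m\to\theta$. Absolutely continuous curves with $y'\in L_2([0,1])$ have roughness $0$. Under $P_V$ the $z_l$'s are i.i.d.~$N(0,1)$. Hence, by the law of the iterated logarithm, $P_V$-almost every $y$ satisfies
\begin{equation}\label{eq:typical}
\rho_m/\sqrt m\to1\qquad\mbox{and}\qquad\limsup_{m\to\infty}(\rho_m-\sqrt m)=\infty\,.
\end{equation}
We call such curves \emph{typical}; they have roughness $1/2$. Since $Y_1$ has a density with respect to $P_V$, a privatised curve is typical with probability one. For a trigonometric basis every $\theta\in[0,1)$ occurs, for instance at $y(t)=\sum_{l\ge1} 2^{l\theta}\int_0^t\varphi_{2^l}(s)\,ds$.

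\subsection{Applications}\label{sec:applic}

A confidence interval for $f_Y(y)$ is \emph{honest} at level $1-\alpha$ if it covers $f_Y(y)$ with probability at least $1-\alpha$ under every $P_X\in\F$. We let $\mathcal{L}_n(y)$ denote the infimum, over honest intervals, of the maximal expected length over $\F$.

For classification, consider two equally likely populations with raw laws $P_{X,0},P_{X,1}\in\F$, the same $\sigma$, and a privatised training sample of size $n$ from each. The Bayes label $I^*$ of $y$ is the index of the larger of $f_{Y,0}(y)$ and $f_{Y,1}(y)$. Given that the new curve equals $y$, the error probability of a classifier $\hat I$ exceeds that of $I^*$ by
\begin{equation}\label{eq:excess}
\frac{|f_{Y,1}(y)-f_{Y,0}(y)|}{f_{Y,1}(y)+f_{Y,0}(y)}\,P(\hat I\ne I^*)\,.
\end{equation}
We let $\mathcal{E}_n(y)$ denote the minimax value of \eqref{eq:excess}. The infimum is over possibly randomised classifiers, and the supremum is over pairs in $\F$ whose densities are finite at $y$. Tossing a coin shows that $\mathcal{E}_n(y)\le1/2$.

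\section{Methodology}\label{sec:method}

\subsection{Existing method}

Let $\He_k$ be the monic Hermite polynomial of degree $k$ for the $N(0,1)$ weight. For a multi-index $\nu\in\mathbb{N}_0^m$ write $|\nu|=\sum_l\nu_l$ and $\He_\nu(x)=\prod_l\He_{\nu_l}(x_l)$. With unit weights, the estimator of Delaigle and Meister~(2021) is
\begin{equation}\label{eq:DM}
\hat f_Y^{[m,K]}(y)=\frac1n\sum_{i=1}^n\ \sum_{\nu\in\mathbb{N}_0^m,\,|\nu|\le K}\frac{\He_\nu(Z_i)\He_\nu(z)}{\nu!}\,.
\end{equation}
For a real polynomial $G(x)=\sum_\nu g_\nu x^\nu$, put $G^\sharp=\sum_\nu g_\nu\He_\nu$. Then $G^\sharp(Z_i)$ is unbiased for $EG(\xi)$. The estimator \eqref{eq:DM} is the average of the $G^\sharp(Z_i)$'s when $G$ is the Taylor polynomial of degree $K$ of
$$ F_m(x)=\exp\{S_m(x)-Q_m(x)/2\}\,,\qquad S_m(x)=\sum_{l\le m}x_lz_l\,,\qquad Q_m(x)=\sum_{l\le m}x_l^2\,. $$
We will see that, after a change of $K$, it has the optimal exponent at typical curves when $\gamma>1/2$. For our other upper bounds we use a different polynomial.

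\subsection{Finite-dimensional approximation of $f_Y(y)$}

Our upper bounds concern curves such that
\begin{equation}\label{eq:sub}
\kappa_y:=\limsup_{m\to\infty}\frac{R\rho_m}{bm^\gamma}<1\,.
\end{equation}
From now on, $C$ denotes positive constants that may depend on $y$, $\sigma$ and the class, but not on $n$, $P_X$ or any summation index. Constants $C_\epsilon$ may also depend on $\epsilon$. The next lemma controls the sieve approximation $f_Y^{[m]}(y)=EF_m(\xi)$ at the curve $y$.

\begin{lem}\label{L:trunc}
Assume \eqref{eq:sub}, and fix $p\in(1,2]$ with $p\kappa_y<1$. Then, for all $P_X\in\F$ and $m\ge1$,
$$ C^{-1}\le f_Y(y)\le C\qquad\mbox{and}\qquad|f_Y(y)-f_Y^{[m]}(y)|\le Cm^2\eta_m^{1-1/p}\,. $$
\end{lem}

\subsection{Estimating the approximation}\label{sec:est}

Fix an integer $M\ge1$. For $1\le m\le M$ and $t\in[0,1]$, define the polynomials
$$ S_{m,t}(x)=S_{m-1}(x)+tx_mz_m\,,\qquad D_{m,t}(x)=x_mz_m\{S_M(x)-S_{m,t}(x)\}\,. $$
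In the formula $e^{s}=1+s+\int_0^s(s-u)e^u\,du$ take $s=S_M$, and split the integral at the points $S_1,\ldots,S_{M-1}$. This gives
\begin{equation}\label{eq:tele}
e^{S_M}=1+S_M+\sum_{m=1}^M\int_0^1D_{m,t}\,e^{S_{m,t}}\,dt\,.
\end{equation}
The factor $D_{m,t}$ is quadratic in $x_m,\ldots,x_M$, so Assumption~3 makes it small. The exponent $S_{m,t}$ involves only $x_1,\ldots,x_m$, so $|S_{m,t}(x)|\le R\rho_m$ when $|x|\le R$.

Let $T_k$ be the Chebyshev polynomials and $I_k$ the modified Bessel functions of the first kind. Recall that $e^{su}=\sum_{k\ge0}d_kI_k(s)T_k(u)$, where $d_0=1$ and $d_k=2$ for $k\ge1$. For $1\le m\le M$ and $k,j\ge0$, put
$$ G_{m,k,j}=d_kI_k(R\rho_m)\,\frac{(-Q_M/2)^j}{j!}\int_0^1D_{m,t}\,T_k\Big(\frac{S_{m,t}}{R\rho_m}\Big)\,dt\,. $$
Put also $G_{0,0,j}=(1+S_M)(-Q_M/2)^j/j!$, and $G_{0,k,j}=0$ for $k\ge1$. By \eqref{eq:tele},
\begin{equation}\label{eq:expand}
F_M=\sum_{m=0}^M\sum_{k\ge0}\sum_{j\ge0}G_{m,k,j}\,,
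\end{equation}
with absolute and uniform convergence on $\{x\in\mathbb{R}^M:|x|\le R\}$. Given a finite set $J$ of triples, our estimator is
\begin{equation}\label{eq:est}
\tilde f_Y(y)=\frac1n\sum_{i=1}^n\ \sum_{(m,k,j)\in J}G^\sharp_{m,k,j}(Z_i)\,.
\end{equation}

\subsection{Choosing the parameters}\label{sec:param}

In \eqref{eq:est} we take $M=\lceil(L\log L)^{1/\gamma}\rceil$ and, with the convention $0^0=1$,
$$ J=\big\{(m,k,j):\ m\le M,\ j\le M,\ v_k^2\,(jM)^j\le n\eta_m^2\big\}\,. $$
Roughly speaking, a term is kept when its noise is smaller than its largest possible mean. This choice uses $R$, $b$ and $\gamma$. We write $\tilde{\mathcal{R}}_n(y)=\sup_{P_X\in\F}E|\tilde f_Y(y)-f_Y(y)|^2$.

For the estimator \eqref{eq:DM} we also consider a choice that uses none of the constants of the class, based on the method of Lepski~(1990). Let $K=\lfloor\ell\rfloor$, $\mathcal{G}=\{2K,\ldots,\lfloor K^2/4\rfloor\}$ and $\delta_m=\exp(L/\sqrt{\log L})\,(m/K^2)^{K/2}$. For $n$ large enough that $\mathcal{G}$ is not empty, let $\hat m$ be the smallest $m\in\mathcal{G}$ such that
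\begin{equation}\label{eq:lepski}
\big|\hat f_Y^{[m,K]}(y)-\hat f_Y^{[m',K]}(y)\big|\le2\delta_{m'}\qquad\mbox{for all }m'\in\mathcal{G}\mbox{ with }m'\ge m\,.
\end{equation}

\section{Theoretical properties}\label{sec:theory}

In all the results below, $\gamma\in(0,1)$ and Assumption~4 holds.

\subsection{Finite sample properties}

Our lower bounds are stated for the modulus
$$ \Delta_n(y)=\sup|f_+(y)-f_-(y)|\,. $$
The supremum is over pairs $P_+,P_-\in\F$ whose densities $f_\pm$, given by \eqref{eq:density}, are finite at $y$ and satisfy $\chi^2:=\int(f_+-f_-)^2/f_-\,dP_V\le1/n$.

\begin{thm}\label{T:lower}
For every $y$ and $n\ge1$ we have $\Rn(y)\ge\Delta_n^2(y)/32$. Moreover, the following hold with a constant $c>0$ that depends only on $\sigma$, $C_{X,1}$ and $C_{X,2}$.

\noindent(a) If $\sup_m\eta_me^{R\rho_m}=\infty$, then $\Delta_n(y)=\infty$.

\noindent(b) For all $m,k\ge1$ such that $\rho_m\ge R+2\sqrt k$,
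$$ \Delta_n(y)\ge c\min\Big(\eta_m,\frac{v_k}{\sqrt n}\Big)\Big(1-\frac{R+2\sqrt k}{\rho_m}\Big)^kI_k(R\rho_m)\,. $$

\noindent(c) For all $m\ge2$ and $j\ge1$,
$$ \Delta_n(y)\ge c\min\Big[\eta_m,\Big(\frac2R\Big)^{2j}\Big\{\frac{j!\,(m-1)^j}{n}\Big\}^{1/2}\Big]\frac{(R^2/8)^j}{j!}\,. $$
\end{thm}

All three bounds come from a small subpopulation that lives in the first $m$ coordinates. In (a) and (b) it is aligned with $y$. In (c) it is spread evenly over the directions orthogonal to $y$. The next theorem is the counterpart for our estimator.

\begin{thm}\label{T:upper}
Assume \eqref{eq:sub} and let $\epsilon\in(0,1)$. For all $n\ge16$ and $\lambda\in[0,1]$,
$$ \tilde{\mathcal{R}}_n^{1/2}(y)\le C_\epsilon M^3\,n^{-\lambda/2}\exp\big\{C_\epsilon M^{\lambda/(2-\lambda)}\big\}\sum_{m=0}^M\eta_m^{1-\lambda}\,\Sigma_m\,, $$
where $\Sigma_m=\sum_{k\ge0}e^{\epsilon k}v_k^\lambda I_k(R\rho_m)$ and $C_\epsilon$ does not depend on $\lambda$.
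\end{thm}

\subsection{Asymptotic properties}

Our main result describes the minimax risk at almost every curve.

\begin{thm}\label{T:main}
Let $y$ satisfy \eqref{eq:typical}, as $P_V$-almost every curve does.

\noindent(a) If $\gamma<1/2$, or if $\gamma=1/2$ and $b\le R$, then $\Rn(y)=\infty$ for every $n$.

\noindent(b) If $\gamma=1/2$ and $b>R$, then, as $n\to\infty$,
$$ \log\Rn(y)=-\big\{2\arcosh(b/R)+o(1)\big\}\frac{\log n}{\log\log n}\,. $$

\noindent(c) If $1/2<\gamma<1$, then, as $n\to\infty$,
$$ \log\Rn(y)=-\Big(2-\frac1\gamma\Big)\log n+\{c^*+o(1)\}\frac{\log n}{\log\log n}\,,\quad c^*=\frac1\gamma\log\frac{(R/2)^{2-2\gamma}}{2b(1-\gamma)}\,. $$
In (b) and (c) the same expansions hold for $\tilde{\mathcal{R}}_n(y)$ and for $\Delta_n^2(y)$.
\end{thm}

Thus the bound $n^{-\gamma+o(1)}$ in Theorem~4.2 of Delaigle and Meister~(2021) cannot be made pointwise, for any estimator or any $\gamma\in(0,1)$. The two results are compatible because the least favourable laws depend on $y$. When $\gamma=1/2$, uniformly consistent estimation of $f_Y(y)$ is possible if and only if $\sigma>2C_{X,1}/C_{X,3}$. More noise helps here because it makes the target $f_Y$ smoother. When $\gamma>1/2$, the noise level does not affect the exponent, but it enters the second order term.

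The lower bounds in Theorem~\ref{T:main} do not depend on our choice of the version \eqref{eq:density}. We show at the end of Section~\ref{sec:pmain} that they hold at $P_V$-almost every $y$, whichever version of $f_Y$ is selected for each $P_X$.

Next we consider curves of arbitrary roughness $\theta\ne\gamma$.

\begin{thm}\label{T:rough}
Let $y$ have roughness $\theta$. If $\theta>\gamma$, then $\Rn(y)=\infty$ for every $n$. If $\theta<\gamma$, then
$$ \lim_{n\to\infty}\frac{\log\Rn(y)}{\log n}=\lim_{n\to\infty}\frac{\log\tilde{\mathcal{R}}_n(y)}{\log n}=-\min\Big\{\frac{2\gamma}{1+\gamma}\,,\ 2-\frac{2\theta}\gamma\Big\}\,. $$
\end{thm}

The exponent has an elbow at $\theta=\gamma/(1+\gamma)$. Below it the rate does not depend on $y$, because the hardest part of \eqref{eq:series} to estimate is the factor $\exp(-|\xi|^2/2)$. In particular, the rate at smooth curves is polynomial for every $\gamma\in(0,1)$, but it stays polynomially slower than $1/n$, even at $y=0$. Theorem~\ref{T:main} shows that the roughness alone cannot decide the case $\theta=\gamma$.

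We now return to the estimator \eqref{eq:DM}.

\begin{thm}\label{T:DM}
Let $1/2<\gamma<1$ and let $y$ satisfy \eqref{eq:typical}.

\noindent(a) Let $m_n=\lfloor(C_M\log n)^{1/\gamma}\rfloor$ with $C_M>2/C_{X,3}$, and let $K=\lfloor\kappa\log n/\log\log n\rfloor$ with $\kappa\in(0,1]$. Then
$$ \sup_{P_X\in\F}E\big|\hat f_Y^{[m_n,K]}(y)-f_Y(y)\big|^2=n^{-\kappa(2-1/\gamma)+o(1)}\,. $$

\noindent(b) Let $K$ and $\hat m$ be chosen as in Section~\ref{sec:param}. Then, for every $d>0$,
$$ \lim_{n\to\infty}\sup_{P_X\in\F}P\Big\{\big|\hat f_Y^{[\hat m,K]}(y)-f_Y(y)\big|^2>n^{-(2-1/\gamma)+d}\Big\}=0\,. $$
\end{thm}

Delaigle and Meister~(2021) take $\kappa=\gamma$. This gives the pointwise exponent $2\gamma-1$, which is not optimal. Taking $\kappa=1$ gives the optimal exponent, and by (b) this exponent is reached in probability without knowing $\gamma$.

Finally we turn to the problems of Section~\ref{sec:applic}.

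\begin{thm}\label{T:applic}
Let $y$ satisfy \eqref{eq:typical} and let $\alpha\in(0,1/2)$.

\noindent(a) In case (a) of Theorem~\ref{T:main}, $\mathcal{E}_n(y)=1/2$ for every $n$. Moreover, every honest confidence interval for $f_Y(y)$ is unbounded with probability at least $1-\alpha$, under every $P_X\in\F$.

\noindent(b) In cases (b) and (c) of Theorem~\ref{T:main}, the expansions given there also hold with $\mathcal{E}_n^2(y)$ or $\mathcal{L}_n^2(y)$ in place of $\Rn(y)$.
\end{thm}

The second statement in (a) is of the type found by Bahadur and Savage~(1956), and it applies however regular the true law is. For comparison, the excess risk of a plug-in classifier, averaged over the new curve, is at most the sum of the two $L_1(P_V)$ errors. By the integrated bound of Delaigle and Meister~(2021), it can therefore be made at most $n^{-\gamma/2+o(1)}$ for every $\gamma\in(0,1)$.

\section{Proofs}\label{sec:proofs}

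\subsection{Side results}\label{sec:side}

We have $E\xi_1^2\le R^2$. For $l\ge2$, apply Assumption~3 with $m=l-1$ and use $(l-1)^\gamma\ge l^\gamma-1$. This gives the first of the bounds
\begin{equation}\label{eq:mom}
E\xi_l^2\le C\eta_l\,,\qquad\sum_{l\ge m}l\,\eta_l^u\le Cm^2\eta_m^u\quad(l,m\ge1)\,.
\end{equation}
The second holds for each fixed $u>0$, by comparison with an integral. By \eqref{eq:mom} and Assumption~4, $E\sum_l|\xi_l|(\|\varphi_l\|_\infty+\|\varphi_l'\|_\infty)<\infty$. So the series $X'=\sigma\sum_l\xi_l\varphi_l$ converges a.s.~in $C^1$, and inserting it in \eqref{eq:density} proves \eqref{eq:series}.

Let $f$ and $\bar f$ be the densities that correspond to two laws in $\F$, with independent coefficient sequences $\xi$ and $\bar\xi$. Integrating \eqref{eq:series} over the Gaussian $z_l$'s gives
\begin{equation}\label{eq:inner}
\int f\bar f\,dP_V=E\exp\langle\xi,\bar\xi\rangle\le e^{R^2}\,.
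\end{equation}

Let $\mu$ be the arcsine law on $[-1,1]$, with density $\pi^{-1}(1-u^2)^{-1/2}$. We use some standard facts from Chapters 10 and 18 of Olver et al.~(2010). For $s\ge0$ and $a\in\mathbb{R}$ we have $I_k(s)=\int e^{su}T_k(u)\,d\mu(u)$, and
\begin{equation}\label{eq:bessel}
\frac{(s/2)^k}{k!}\le I_k(s)\le e^s\frac{(s/2)^k}{k!}\,,\qquad\sum_{k\ge0}e^{ak}I_k(s)\le e^{s\cosh a}\,.
\end{equation}
These bounds follow from the power series and the generating function of the $I_k$'s. Debye's uniform expansion (their formula 10.41.3) shows that, if $a>0$ and $s_k/k\to1/\sinh a$, then
\begin{equation}\label{eq:debye}
\log I_k(s_k)=k(\coth a-a)+o(k)\,.
\end{equation}
For smooth $g$, Rodrigues' formula and $k$ integrations by parts give
\begin{equation}\label{eq:rod}
\int g\,T_k\,d\mu=\frac1{(2k-1)!!}\int g^{(k)}(u)(1-u^2)^k\,d\mu(u)\,.
\end{equation}

For $x\ge0$, $s\in[1/2,1]$ and $\epsilon>0$, we have
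\begin{equation}\label{eq:ML}
\sum_{k\ge0}\frac{x^k}{(k!)^s}\le\frac{\exp\{s(e^\epsilon x)^{1/s}\}}{1-e^{-\epsilon}}\,.
\end{equation}
Indeed, with $u=(e^\epsilon x)^{1/s}$, the $k$th term is $e^{-\epsilon k}(u^k/k!)^s\le e^{-\epsilon k}e^{su}$.

Finally, let $\zeta$ have i.i.d.~standard complex normal coordinates, so that $E|\zeta_1|^2=1$. For a real polynomial $G$ and real $x$,
\begin{equation}\label{eq:barg}
EG^\sharp(x+N)=G(x)\,,\qquad E|G^\sharp(x+N)|^2=E|G(x+\zeta)|^2\,.
\end{equation}
This is a form of the isometry of Bargmann~(1961). To check it, note that $G^\sharp(x+N)=\sum_\nu\partial^\nu G(x)\He_\nu(N)/\nu!$ and $G(x+\zeta)=\sum_\nu\partial^\nu G(x)\zeta^\nu/\nu!$. Both $\{\He_\nu(N)\}_\nu$ and $\{\zeta^\nu\}_\nu$ are orthogonal systems with squared norms $\nu!$.

\subsection{Proof of Lemma~\ref{L:trunc}}

By \eqref{eq:sub}, $|z_l|\le\rho_l\le Cl$. The Cauchy--Schwarz inequality and \eqref{eq:mom} give $E\sum_l|\xi_lz_l|\le C$ and, for any $M\ge m$,
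\begin{equation}\label{eq:D}
E|D_{m,t}(\xi)|\le Cm\,\eta_m^{1/2}\sum_{l\ge m}l\,\eta_l^{1/2}\le Cm^3\eta_m\,.
\end{equation}
Apply \eqref{eq:tele} with $pz$ in place of $z$. Since $p\kappa_y<1$, we get, for every $M$,
$$ Ee^{pS_M(\xi)}\le C+C\sum_{m\ge1}m^3\eta_me^{pR\rho_m}\le C\,. $$
Next, with all functions evaluated at $\xi$,
$$|F_l-F_{l-1}|\le(|z_l|+R/2)\,|\xi_l|\,\big(e^{S_l}+e^{S_{l-1}}\big)\,.$$
Let $p'=p/(p-1)\ge2$. Then $E|\xi_l|^{p'}\le C\eta_l$, because $|\xi_l|\le R$. H\"older's inequality now gives $E|F_l-F_{l-1}|\le Cl\,\eta_l^{1-1/p}$.

Hence $F_l(\xi)$ converges in $L_1$, and by \eqref{eq:series} the limit has mean $f_Y(y)$. Summing over $l>m$ and using \eqref{eq:mom} gives the approximation bound. Summing over $l\ge1$ gives $f_Y(y)\le C$. By Jensen's inequality, $f_Y(y)\ge\exp(-E\sum_l|\xi_lz_l|-R^2/2)\ge1/C$. \hfill$\square$

\subsection{Proof of Theorem~\ref{T:lower}}\label{sec:plower}

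Suppose that $\chi^2\le1/n$. The Kullback--Leibler divergence between the two laws of the sample is then at most $1$, so their total variation distance is at most $1/\sqrt2$ by Pinsker's inequality. By Le Cam's two-point bound (Tsybakov,~2009, Chapter~2), under one of the two laws any estimator is at distance at least $|f_+(y)-f_-(y)|/2$ from the target with probability at least $(1-1/\sqrt2)/2>1/8$. This proves that $\Rn(y)\ge\Delta_n^2(y)/32$.

We specify laws $P_X$ through a random vector $\xi\in\mathbb{R}^m$ with $|\xi|\le R$, by setting $X(t)=\sigma\sum_{l\le m}\xi_l\int_0^t\varphi_l(s)\,ds$. Assumptions 1 and 2 then hold. Let $c_0=\min(1/2,C_{X,2}^{1/2}/C_{X,1}^2)$. Assumption~3 holds as soon as
\begin{equation}\label{eq:member}
P(\xi\ne0)\le c_0\eta_m\,.
\end{equation}
Indeed, its left side vanishes at indices $m'\ge m$, and at indices $m'<m$ it is at most $(E\|X'\|_2^2)^2\le c_0^2\eta_m^2C_{X,1}^4\le C_{X,2}\eta_{m'}^2$. When $\rho_m>1$, we write $\omega_m$ for the unit vector $(z_1,\ldots,z_m)/\rho_m$.

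\medskip
\noindent\emph{Part (a).} Let $P^{(m)}$ put mass $c_0\eta_m$ at $\xi=R\omega_m$ and the remaining mass at zero. Then $P^{(m)}\in\F$, and its density satisfies
\begin{equation}\label{eq:spike}
c_0\eta_m\exp(R\rho_m-R^2/2)\le f^{(m)}(y)<\infty\,.
\end{equation}
By assumption, the left side is unbounded over the $m$'s with $\rho_m>1$. Let $P_-$ be the point mass at zero, so that $f_-\equiv1$. Let $P_+=(1-\epsilon)P_-+\epsilon P^{(m)}$ with $\epsilon=e^{-R^2/2}n^{-1/2}$. Then $\chi^2\le1/n$ by \eqref{eq:inner}, while $f_+(y)-f_-(y)=\epsilon\{f^{(m)}(y)-1\}$ is unbounded in $m$.

\medskip
\noindent\emph{Two laws with matching moments.} Let $k\ge1$, let $0<w\le c_0\eta_m$, and let $\omega$ be a random unit vector in $\mathbb{R}^m$. Under $P_\pm$, let $\xi=0$ with probability $1-w$. Otherwise let $\xi=RU\omega$, where $U$ has the law $(1\pm T_k)\,d\mu$ and is independent of $\omega$. By \eqref{eq:member}, $P_\pm\in\F$. Also $f_\pm\ge1-w\ge1/2$.

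The integral $a_i=\int u^iT_k(u)\,d\mu(u)$ equals $2^{-i}\binom il$ if $i=k+2l$ for an integer $l\ge0$, and it is zero otherwise. In particular, all mixed moments of $\xi$ of order less than $k$ agree under $P_+$ and $P_-$. Let $\omega'$ be an independent copy of $\omega$ and put $\tau=E|\langle\omega,\omega'\rangle|^k$. By \eqref{eq:inner},
\begin{align*}
\int(f_+-f_-)^2\,dP_V&=4w^2\sum_{i\ge k}\frac{R^{2i}a_i^2}{i!}\,E\langle\omega,\omega'\rangle^i\\
&\le\frac{4w^2\tau}{v_k^2}\sum_{l\ge0}\frac{(R/2)^{4l}}{(l!)^2}\cdot\frac{k!\,(k+2l)!}{\{(k+l)!\}^2}\ \le\ \frac{4w^2\tau e^{R^2}}{v_k^2}\,.
\end{align*}
In the last step we used $k!\,(k+2l)!/\{(k+l)!\}^2=\prod_{i=1}^l\{1+l/(k+i)\}\le\binom{2l}l\le4^l$. Therefore $\chi^2\le1/n$ if we take
\begin{equation}\label{eq:w}
w=c_1\min\big(\eta_m,\,v_k/\sqrt{n\tau}\big)\,,\qquad c_1=\min\big(c_0,\,e^{-R^2/2}/\sqrt8\big)\,.
\end{equation}

\medskip
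\noindent\emph{Part (b).} Take $\omega=\omega_m$, so that $\tau=1$. Then $f_+(y)-f_-(y)=2w\int gT_k\,d\mu$, where $g(u)=\exp(R\rho_mu-R^2u^2/2)$. We have $g^{(k)}(u)=R^k\He_k(\rho_m-Ru)\,g(u)$. The polynomial $\He_k$ is monic and all its zeros lie in $[-2\sqrt k,2\sqrt k]$. Hence, for $|u|\le1$,
$$ g^{(k)}(u)\ge e^{-R^2/2}\Big(1-\frac{R+2\sqrt k}{\rho_m}\Big)^k\frac{d^k}{du^k}e^{R\rho_mu}\,. $$
Applying \eqref{eq:rod} to $g$ and to $e^{R\rho_mu}$, we obtain
\begin{equation}\label{eq:sep}
f_+(y)-f_-(y)\ge2w\,e^{-R^2/2}\Big(1-\frac{R+2\sqrt k}{\rho_m}\Big)^kI_k(R\rho_m)\,.
\end{equation}
Together with \eqref{eq:w}, this proves (b).

\medskip
\noindent\emph{Part (c).} Take $k=2j$. Let $\omega$ be uniform on the unit sphere of an $(m-1)$-dimensional subspace of $\mathbb{R}^m$ orthogonal to $(z_1,\ldots,z_m)$. Then $\tau\le(2j-1)!!/(m-1)^j$, so that $v_{2j}^2/\tau\ge(2/R)^{4j}j!\,(m-1)^j$. Now $S_m(\xi)=0$ a.s. Substituting $u=\cos t$ and using $2\cos^2t=1+\cos2t$, we get
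$$ |f_+(y)-f_-(y)|=2w\Big|\int e^{-R^2u^2/2}\,T_{2j}(u)\,d\mu(u)\Big|=2w\,e^{-R^2/4}I_j(R^2/4)\,. $$
Part (c) follows from \eqref{eq:bessel} and \eqref{eq:w}. \hfill$\square$

\subsection{Proof of Theorem~\ref{T:upper}}

We bound the mean and the noise of each term of \eqref{eq:expand}. Since $|T_k|\le1$ on $[-1,1]$, \eqref{eq:D} gives
\begin{equation}\label{eq:mean}
E|G_{m,k,j}(\xi)|\le CM^3\,\eta_m\,(R^2/2)^j\,I_k(R\rho_m)/j!\,.
\end{equation}
This also holds for $m=0$, because $|1+S_M(\xi)|\le CM$ and $\eta_0=I_0(0)=1$.

For the noise, fix $x\in\mathbb{R}^M$ with $|x|\le R$, and write $\|G\|_q=\{E|G(x+\zeta)|^q\}^{1/q}$. We claim that, for $j\le M$,
\begin{equation}\label{eq:noise}
\|G_{m,k,j}\|_2\le C_\epsilon^{j+1}M^2\,e^{\epsilon k}\,v_k\,(jM)^{j/2}\,I_k(R\rho_m)/j!\,.
\end{equation}
Let $h=e^\epsilon$ and define $q$ by $2/q+1/(2h)=1/2$. We use Minkowski's inequality for the integral over $t$, and then H\"older's inequality with exponents $q$, $2h$ and $q$ for the following three factors.

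First, $D_{m,t}$ is a product of two linear forms whose coefficient vectors have norm at most $\rho_M\le CM$. So $\|D_{m,t}\|_q\le C_\epsilon M^2$. The same bound holds for the factor $1+S_M$, which appears when $m=0$.

Second, $S_{m,t}(x+\zeta)/(R\rho_m)$ is distributed as $u+u'\zeta_1/R$ for some $u,u'\in[-1,1]$. For complex $s$, the formula $2T_k(s)=(s+\sqrt{s^2-1})^k+(s-\sqrt{s^2-1})^k$ gives $|T_k(s)|\le(2|s|+1)^k$. Since $E|\zeta_1|^{2r}=\Gamma(r+1)$, it follows that, for $k\ge1$,
$$ \Big\|T_k\Big(\frac{S_{m,t}}{R\rho_m}\Big)\Big\|_{2h}\le\Big\{3+\frac2R\,\Gamma(hk+1)^{1/(2hk)}\Big\}^k\le C_\epsilon e^{\epsilon k}v_k\,. $$
The last step holds because, by Stirling's formula, the ratio of the expression in braces to $v_k^{1/k}$ tends to $\sqrt h<e^\epsilon$. The bound is trivial for $k=0$.

Third, $Q_M(x+\zeta)=|x|^2+2\sum_lx_l\zeta_l+\sum_l\zeta_l^2$. The $\zeta_l^2$'s are independent and centred, and they have exponential tails. By Bernstein's inequality, $\|Q_M\|_r\le C(\sqrt{Mr}+r)$ for $r\ge2$. Hence, for $1\le j\le M$, we have $\|Q_M^j\|_q=\|Q_M\|_{qj}^j\le C_\epsilon^j(jM)^{j/2}$. This proves \eqref{eq:noise}.

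The root mean squared error of $\tilde f_Y(y)$ is at most its absolute bias plus its standard deviation. By \eqref{eq:expand} and \eqref{eq:barg}, it is therefore at most
$$ |f_Y(y)-f_Y^{[M]}(y)|+\sum_{(m,k,j)\notin J}E|G_{m,k,j}(\xi)|+\frac1{\sqrt n}\sum_{(m,k,j)\in J}\ \sup_{|x|\le R}\|G_{m,k,j}\|_2\,. $$
The first term is at most $C/n$, by Lemma~\ref{L:trunc} and the choice of $M$. By \eqref{eq:mean}, \eqref{eq:bessel} and \eqref{eq:sub}, the terms with $j>M$ contribute at most
$$CM^3\sum_{m\ge0}\eta_me^{R\rho_m}\sum_{j>M}\frac{(R^2/2)^j}{j!}\le Ce^{-M}\le \frac Cn\,.$$

Put $A_{k,j}=v_k(jM)^{j/2}/\sqrt n$. A triple with $m,j\le M$ belongs to $J$ exactly when $A_{k,j}\le\eta_m$. So, by \eqref{eq:mean} and \eqref{eq:noise}, it contributes at most
$$ C_\epsilon^{j+1}M^3e^{\epsilon k}\min(\eta_m,A_{k,j})\,I_k(R\rho_m)/j!\,, $$
whether or not it is in $J$. We bound the minimum by $\eta_m^{1-\lambda}A_{k,j}^\lambda$, after which the sum over $j$ factors out. Using $j^j\le e^jj!$ and \eqref{eq:ML} with $s=1-\lambda/2$, we get
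$$ \sum_{j\ge0}\frac{C_\epsilon^j(jM)^{\lambda j/2}}{j!}\le\sum_{j\ge0}\frac{(eC_\epsilon M^{\lambda/2})^j}{(j!)^{1-\lambda/2}}\le C_\epsilon'\exp\big\{C_\epsilon'M^{\lambda/(2-\lambda)}\big\}\,. $$
This gives the stated bound. The two terms $C/n$ are absorbed because $\eta_0^{1-\lambda}\Sigma_0=1$. \hfill$\square$

\medskip
We record one consequence of \eqref{eq:bessel} and \eqref{eq:ML}. With $s=1-\lambda/2$,
\begin{equation}\label{eq:Sigma}
\Sigma_m\le C_\epsilon\exp\Big[R\rho_m+s\big\{e^{2\epsilon}(R/2)^{1-\lambda}\rho_m\big\}^{1/s}\Big]\,.
\end{equation}

\subsection{Proof of Theorem~\ref{T:main}}\label{sec:pmain}

In case (a), \eqref{eq:typical} implies that $\sup_m(R\rho_m-bm^\gamma)=\infty$, so Theorem~\ref{T:lower}(a) applies. In cases (b) and (c), condition \eqref{eq:sub} holds. Since $\Delta_n^2(y)/32\le\Rn(y)\le\tilde{\mathcal{R}}_n(y)$, it suffices to bound $\Delta_n(y)$ from below and $\tilde{\mathcal{R}}_n(y)$ from above. Note that $\log M\sim\gamma^{-1}\log L=o(\ell)$, and that $\log k!\sim\kappa L$ whenever $k\sim\kappa\ell$ with $\kappa>0$.

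\medskip
\noindent\emph{Lower bound in (b).} Let $a=\arcosh(b/R)$ and $\epsilon>0$. In Theorem~\ref{T:lower}(b) take $k=\lceil(1+\epsilon)\ell\rceil$ and $m=\lceil\{k/(R\sinh a)\}^2\rceil$. For large $n$ we have $v_k\ge\sqrt n$, so the minimum equals $\eta_m=\exp\{-k\coth a+O(1)\}$. Since $\sqrt k/\rho_m\to0$, the next factor is $e^{o(k)}$. Since $R\rho_m/k\to1/\sinh a$, \eqref{eq:debye} applies to the last factor. Altogether, $\log\Delta_n(y)\ge-ak+o(k)$. Now let $\epsilon\to0$.

\medskip
\noindent\emph{Upper bound in (b).} Fix $a'>0$ and $\epsilon\in(0,1)$ with $a'+2\epsilon<a$. In Theorem~\ref{T:upper} take $\lambda=2a'/\log L$. Then $n^{-\lambda}=e^{-2a'\ell}$ and $M^{\lambda/(2-\lambda)}=O(1)$.

We split $\Sigma_m$ at $k_0=L\log^2L$ and use $v_k\le(2\sqrt k/R)^k$. For large $n$ and $k\le k_0$, this gives $v_k^\lambda\le e^{(a'+\epsilon)k}$. By \eqref{eq:bessel}, these terms add up to at most $\exp\{R\rho_m\cosh(a'+2\epsilon)\}$. For $k>k_0$ we have $k^{\lambda/2-1}\le C/k_0$. Since $\rho_m\le\rho_M\le CL\log L$, the $k$th term is at most
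$$ e^{R\rho_M}\big(C\rho_Mk^{\lambda/2-1}\big)^k\le e^{CL\log L}(C/\log L)^k\,. $$
For large $n$ these terms add up to at most $1$.

Now $R\cosh(a'+2\epsilon)<b$, $\rho_m\sim\sqrt m$ and $\lambda\to0$. Hence $\sum_{m\le M}\eta_m^{1-\lambda}\Sigma_m=O(1)$, and so $\log\tilde{\mathcal{R}}_n(y)\le-2a'\ell+o(\ell)$. Let $a'\uparrow a$.

\medskip
\noindent\emph{Lower bound in (c).} Put $t=1/\{2b(1-\gamma)\}$ and $m_k=\lceil(tk)^{1/\gamma}\rceil$. Then
$$ \log(v_k/\eta_{m_k})=\tfrac12\log k!+k\{bt+\log(2/R)\}+O(1)\,, $$
and the increments of this sequence are $O(\log k)$. Let $k$ be the smallest integer for which it is at least $L/2$, and let $m=m_k$. Then $k\sim\ell$,
\begin{equation}\label{eq:kfac}
\log k!=L-2k\{bt+\log(2/R)\}+o(\ell)\,,
\end{equation}
and $\min(\eta_m,v_k/\sqrt n)=e^{o(\ell)}v_k/\sqrt n$. Since $\gamma<1$, we have $\sqrt k/\rho_m\to0$. Theorem~\ref{T:lower}(b), \eqref{eq:bessel} and $\rho_m^2\sim m$ therefore give $\Delta_n^2(y)\ge e^{o(\ell)}\,m^k/(n\,k!)$. By Stirling's formula and \eqref{eq:kfac},
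\begin{align*}
\log\frac{m^k}{k!}&=\Big(\frac1\gamma-1\Big)\log k!+\frac k\gamma(1+\log t)+o(\ell)\\
&=\Big(\frac1\gamma-1\Big)L+\frac k\gamma\Big\{1+\log t-2(1-\gamma)bt+(2-2\gamma)\log\frac R2\Big\}+o(\ell)\,.
\end{align*}
The expression in braces equals $\gamma c^*$, which proves the lower bound.

\medskip
\noindent\emph{Upper bound in (c).} Fix $\epsilon\in(0,1)$ and put $c'=c^*+5\epsilon$. In Theorem~\ref{T:upper} take $\lambda=2-1/\gamma-c'/\log L$, which lies in $(0,1)$ for large $n$. Then $n^{-\lambda}=n^{-(2-1/\gamma)}e^{c'\ell}$. Also $\lambda/(2-\lambda)\to2\gamma-1<\gamma$, so that $M^{\lambda/(2-\lambda)}=o(\ell)$. Since $\epsilon$ is arbitrary, it remains to show that $\max_{m\le M}\log(\eta_m^{1-\lambda}\Sigma_m)\le o(\ell)$.

With $s=1-\lambda/2$ we have $1/(2s)=\gamma-\gamma^2c'/\log L+O(1/\log^2L)$. Hence, uniformly over $1\le m\le M$,
\begin{equation}\label{eq:power}
m^{1/(2s)}=m^\gamma\exp\{-\gamma^2c'\log m/\log L+o(1)\}\le C_\epsilon m^\gamma\,.
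\end{equation}
If $m^\gamma\le L/\log^2L$, then \eqref{eq:Sigma} gives $\log\Sigma_m\le C_\epsilon L/\log^2L=o(\ell)$.

For the remaining $m\le M$ we have, uniformly, $\log m/\log L\to1/\gamma$, $\rho_m/\sqrt m\to1$ and $\rho_m/m^\gamma\to0$. Thus \eqref{eq:Sigma} and \eqref{eq:power} give
\begin{align*}
\frac{\log(\eta_m^{1-\lambda}\Sigma_m)}{m^\gamma}&\le-\frac{b(1-\gamma)}\gamma+\frac{e^{\gamma(4\epsilon-c')}}{2\gamma}\Big(\frac R2\Big)^{2-2\gamma}+o(1)\\
&=\frac{b(1-\gamma)}\gamma\big(e^{-\gamma\epsilon}-1\big)+o(1)\,,
\end{align*}
which is negative for large $n$. \hfill$\square$

\medskip
\noindent\emph{Other versions of the density.} The lower bounds above use only parts (a) and (b) of Theorem~\ref{T:lower}. The laws constructed there are determined by the integers $n$, $m$, $k$ and the direction $\omega_m$. Membership of $\F$ and the bounds on $\chi^2$ hold for every direction, and $f_\pm(y)$ is continuous in the direction. We may therefore take the directions from a fixed countable dense subset of each sphere, with no change in the bounds. All the laws used then belong to one countable family that does not depend on $y$. Any versions of their densities agree with \eqref{eq:density} outside a single $P_V$-null set, which proves the claim made after Theorem~\ref{T:main}.

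\subsection{Proof of Theorem~\ref{T:rough}}

If $\theta>\gamma$, Theorem~\ref{T:lower}(a) applies. Let $\theta<\gamma$, so that \eqref{eq:sub} holds, and let $r$ be the minimum in the statement. Note that $0<r<1$.

Fix $\lambda\in(0,r)$. From $\lambda<2\gamma/(1+\gamma)$ we get $\lambda/(2-\lambda)<\gamma$, so that $M^{\lambda/(2-\lambda)}=o(L)$. From $\lambda<2-2\theta/\gamma$ we get $\theta/(1-\lambda/2)<\gamma$, so that $\sum_{m\ge0}\eta_m^{1-\lambda}\Sigma_m<\infty$ by \eqref{eq:Sigma}. Theorem~\ref{T:upper} gives $\tilde{\mathcal{R}}_n(y)\le n^{-\lambda+o(1)}$, and we let $\lambda\uparrow r$.

For the lower bound take $m=\lceil\ell^{1/\gamma}\rceil$, so that $\eta_m=n^{o(1)}$. With $j=\lceil\gamma\ell/(1+\gamma)\rceil$ we have $j!=n^{\gamma/(1+\gamma)+o(1)}$ and $j!\,(m-1)^j=n^{1+o(1)}$. Theorem~\ref{T:lower}(c) gives $\Delta_n(y)\ge n^{-\gamma/(1+\gamma)+o(1)}$. This suffices when $\theta\le\gamma/(1+\gamma)$.

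Otherwise $\theta>\gamma/2$. Take $k=\lceil\ell\rceil$. Then $\rho_m=L^{\theta/\gamma+o(1)}$, so that $\sqrt k/\rho_m\to0$. Moreover, $v_k/\sqrt n=n^{o(1)}$ and, by \eqref{eq:bessel}, $I_k(R\rho_m)\ge n^{\theta/\gamma-1+o(1)}$. Theorem~\ref{T:lower}(b) gives $\Delta_n(y)\ge n^{-(1-\theta/\gamma)+o(1)}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{T:DM}}

Let $K=\lfloor\kappa\ell\rfloor$. Then $K^K\le n$. Since $1<1/\gamma<2$, we also have $2K\le m_n\le K^2/4$ for large $n$. We first show that
\begin{equation}\label{eq:DMbound}
\sup_{P_X\in\F}E\big|\hat f_Y^{[m,K]}(y)-f_Y(y)\big|^2\le e^{CK}(m/K^2)^K\qquad\mbox{for }m_n\le m\le K^2/4\,.
\end{equation}
Lemma~\ref{L:trunc} applies with $p=2$. Since $bC_M>1$, it gives
$$|f_Y(y)-f_Y^{[m]}(y)|^2\le Cm^4\eta_{m_n}\le C/n\le C(m/K^2)^K\,.$$

Let $G$ be the Taylor polynomial of degree $K$ of $F_m$, and let $r=K/\sqrt m\in[2,\sqrt K]$. For complex $u$ with $|u|=r$ we have $|F_m(u\xi)|\le\exp(rR\rho_m+r^2R^2/2)\le e^{CK}$. Cauchy's estimate then gives $|F_m(\xi)-G(\xi)|\le e^{CK}\sum_{k>K}r^{-k}\le e^{CK}(m/K^2)^{K/2}$. This bounds the rest of the bias.

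For the variance we use hypercontractivity: a polynomial of degree $K$ in Gaussian variables has $L_4$ norm at most $3^{K/2}$ times its $L_2$ norm (Janson,~1997, Chapter~5). With the Cauchy--Schwarz inequality and \eqref{eq:inner}, this gives
$$ E|G^\sharp(Z_1)|^2\le e^{R^2/2}\{E|G^\sharp(N)|^4\}^{1/2}\le e^{R^2/2}\,3^K\sum_{|\nu|\le K}\frac{\He_\nu^2(z)}{\nu!}\,. $$
By Mehler's formula, for $t\in(0,1)$ the last sum is at most
$$ t^{-K}\sum_{\nu\in\mathbb{N}_0^m}t^{|\nu|}\frac{\He_\nu^2(z)}{\nu!}=t^{-K}(1-t^2)^{-m/2}\exp\Big(\frac t{1+t}\sum_{l\le m}z_l^2\Big)\,. $$
Take $t=K/m\le1/2$. The variance of $\hat f_Y^{[m,K]}(y)$ is then at most $e^{CK}(m/K)^K/n\le e^{CK}(m/K^2)^K$. This proves \eqref{eq:DMbound}.

\medskip
\noindent\emph{Part (a).} At $m=m_n$, the right side of \eqref{eq:DMbound} is $n^{-\kappa(2-1/\gamma)+o(1)}$. For the reverse inequality, take the laws $P_\pm$ of Section~\ref{sec:plower} with $k=K+1$, $m=\lceil\ell^{1/\gamma}\rceil$, $\omega=\omega_m$ and $w=c_0\eta_m=n^{o(1)}$. Their moments agree up to order $K$, so the estimator has the same expectation under both. By \eqref{eq:sep} and \eqref{eq:bessel}, $f_+(y)-f_-(y)\ge n^{-\kappa\{1-1/(2\gamma)\}+o(1)}$. Under one of the two laws, the absolute bias is at least half of this difference.

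\medskip
\noindent\emph{Part (b).} Here $\kappa=1$, and we define $m_n$ with any fixed $C_M>2/C_{X,3}$. Consider the event that $|\hat f_Y^{[m,K]}(y)-f_Y(y)|\le\delta_m$ for all $m\in\mathcal{G}$ with $m\ge m_n$. By \eqref{eq:DMbound} and Markov's inequality, it fails with probability at most $K^2\exp(CK-2L/\sqrt{\log L})$, which tends to zero. Since $\delta_m$ increases with $m$, on this event $m_n$ satisfies \eqref{eq:lepski}, so $\hat m\le m_n$. Applying \eqref{eq:lepski} to $\hat m$ with $m'=m_n$, we obtain
$$ \big|\hat f_Y^{[\hat m,K]}(y)-f_Y(y)\big|^2\le9\delta_{m_n}^2=n^{-(2-1/\gamma)+o(1)}\,, $$
which completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{T:applic}}

\noindent\emph{Part (a).} Fix $P_X\in\F$, $\epsilon\in(0,1)$ and $A>1$. By \eqref{eq:spike} there is an $m$ such that $\epsilon f^{(m)}(y)\ge A$. The law $P'=(1-\epsilon)P_X+\epsilon P^{(m)}$ belongs to $\F$, and its density at $y$ is at least $A$. The laws of the sample under $P'$ and $P_X$ are within total variation distance $n\epsilon$. So, under $P_X$, the upper end point of an honest interval is at least $A$ with probability at least $1-\alpha-n\epsilon$. Let $\epsilon\to0$ and then $A\to\infty$.

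For classification, take $P_X$ to be the point mass at zero, whose density is $1$. The pairs $(P_X,P')$ and $(P',P_X)$ have opposite Bayes labels, and the laws of their training data are within total variation distance $2n\epsilon$. Hence, for $\epsilon<1/(2n)$,
$$ \mathcal{E}_n(y)\ge\frac{A-1}{A+1}\cdot\frac{1-2n\epsilon}2\,, $$
and the right side can be made arbitrarily close to $1/2$.

\medskip
\noindent\emph{Part (b).} By Theorem~\ref{T:main}, it suffices to show that $\mathcal{L}_n(y)$ and $\mathcal{E}_n(y)$ lie between positive constant multiples of $\Delta_n(y)$ and $\tilde{\mathcal{R}}_n^{1/2}(y)$.

The interval $\tilde f_Y(y)\pm\{\tilde{\mathcal{R}}_n(y)/\alpha\}^{1/2}$ is honest by Markov's inequality. If the plug-in classifier based on \eqref{eq:est} differs from $I^*$, then $|f_{Y,1}(y)-f_{Y,0}(y)|$ is at most the sum of the two absolute estimation errors. The denominator in \eqref{eq:excess} is at least $2/C$ by Lemma~\ref{L:trunc}. This proves both upper bounds.

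For the lower bounds, take a pair $P_\pm$ as in the definition of $\Delta_n(y)$, put $\Delta=|f_+(y)-f_-(y)|$, and let $P_\epsilon=(1-\epsilon)P_-+\epsilon P_+\in\F$. The densities for $P_\epsilon$ and $P_-$ differ at $y$ by $\epsilon\Delta$. Their $\chi^2$-divergence is at most $\epsilon^2/n$, so the laws of the sample are within total variation distance $\epsilon/\sqrt2$.

With $\epsilon=1-2\alpha$, an honest interval contains both values with $P_-$-probability at least $\epsilon(1-1/\sqrt2)$. Its expected length is thus at least $\epsilon^2(1-1/\sqrt2)\Delta$. With $\epsilon=1/2$, the laws of the training data under $(P_-,P_\epsilon)$ and $(P_\epsilon,P_-)$ are within total variation distance $1/\sqrt2$, and the Bayes labels are opposite if $\Delta>0$. Since the densities at $y$ are at most $C$, we get $\mathcal{E}_n(y)\ge\Delta/C$. Taking the supremum over the pairs $P_\pm$ completes the proof. \hfill$\square$

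\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=1pt}
\item Bahadur, R.R. and Savage, L.J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} {\bf 27}, 1115--1122.
\item Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. \emph{Comm. Pure Appl. Math.} {\bf 14}, 187--214.
\item Bertin, K. and Klutchnikoff, N. (2021). Adaptive regression with Brownian path covariate. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 57}. arXiv:1907.11284.
\item Butucea, C. (2001). Exact adaptive pointwise estimation on Sobolev classes of densities. \emph{ESAIM Probab. Statist.} {\bf 5}, 1--31.
\item Cai, T.T. and Low, M.G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} {\bf 39}, 1012--1041.
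\item Chagny, G. and Roche, A. (2016). Adaptive estimation in the functional nonparametric regression model. \emph{J. Multivariate Anal.} {\bf 146}, 105--118.
\item Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
\item Dabo-Niang, S. (2004). Kernel density estimator in an infinite-dimensional space with a rate of convergence in the case of diffusion process. \emph{Appl. Math. Lett.} {\bf 17}, 381--386.
\item Delaigle, A. and Meister, A. (2021). Nonparametric density estimation for intentionally corrupted functional data. \emph{Statist. Sinica} {\bf 31}, 1915--1934. Our numbering follows arXiv:1912.07879.
\item Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} {\bf 19}, 633--667.
\item Doss, N., Wu, Y., Yang, P. and Zhou, H.H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.} {\bf 51}. arXiv:2002.05818.
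\item Hall, R., Rinaldo, A. and Wasserman, L. (2013). Differential privacy for functions and functional data. \emph{J. Mach. Learn. Res.} {\bf 14}, 703--727.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Kim, A.K.H. and Guntuboyina, A. (2022). Minimax bounds for estimating multivariate Gaussian location mixtures. \emph{Electron. J. Statist.} {\bf 16}. arXiv:2012.00444.
\item Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} {\bf 35}, 454--466.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} {\bf 113}, 221--253.
\item Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. \emph{Electron. J. Statist.} {\bf 6}, 1745--1778.
\item Olver, F.W.J., Lozier, D.W., Boisvert, R.F. and Clark, C.W., eds. (2010). \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press.
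\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Tsybakov, A.B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} {\bf 48}, 1981--2007.
\end{list}}

\end{document}
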